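\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large \bf REGRET LOWER BOUNDS DO NOT ADD:}

\smallskip
{\large \bf OPTIMAL UCB FOR MANY UNRELATED BANDITS}

\bigskip
{\bf Abstract}
\end{center}

\smallskip
Chan and Hu (2019) found that the Lai--Robbins constant shrinks by the factor $1-\zeta$ when a bandit played for $N$ rounds has $N^{\zeta}$ arms.
We ask what happens when the arms are instead spread over $N^{\zeta}$ unrelated bandits that are played side by side.
For normal rewards we construct a uniformly good algorithm whose total regret is, to first order, never above the sum of the Lai--Robbins bounds, and can be of smaller order.
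The best saving is not a universal factor.
It is given by a linear program in which each alternative is weighted by a kernel count of the bandits that resemble it.
We prove this lower bound for all symmetric uniformly good algorithms.
We attain it for two-armed bandits whose optimal means take sub-polynomially many values, and for any fixed number of arms under a separation condition.
One consequence is that with at least as many bandits as rounds, an unknown finite parameter set can be exploited as efficiently as a known one.

\section{Introduction}

Consider $M$ bandits with $K \geq 2$ arms each.
Arm $k$ of bandit $m$ gives independent N$(\theta_{mk},1)$ rewards.
In each of $N$ rounds one arm is sampled in every bandit, and the choices may depend on the past rewards of all bandits.
The mean vectors $\theta_m=(\theta_{m1},\ldots,\theta_{mK})$ are unknown, and no relation among them is assumed.
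We call $\btheta=(\theta_1,\ldots,\theta_M)$ the configuration.

If arm $k$ of bandit $m$ is sampled $N_{mk}$ times, then the total regret is
$$R_N(\btheta) = \sum_{m=1}^M \sum_{k=1}^K \Big( \max_j \theta_{mj}-\theta_{mk} \Big) E_{\btheta} N_{mk}.$$
For a mean vector $\theta$ with a unique optimal arm $a$, write $d_k=\theta_a-\theta_k$ and $r(\theta)=\sum_{k \neq a} 2/d_k$.
When $M$ is fixed, the bound of Lai and Robbins (1985) applies to each bandit in turn, so an algorithm with sub-polynomial regret at every configuration has
\begin{equation} \label{LR}
R_N(\btheta) \geq [1+o(1)] \sum_{m=1}^M r(\theta_m) \log N.
\end{equation}
Separate upper confidence bound (UCB) rules, such as those of Lai (1987), attain (\ref{LR}).
Sharing data therefore gains nothing.
This additivity is a standard source of lower bounds for matroid bandits, see Kveton et al. (2014).

Chan and Hu (2019) studied a single bandit with $K=N^{\zeta+o(1)}$ arms, $\zeta<1$.
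Regret of order $K$ is then unavoidable, and they call an algorithm uniformly good if its regret is $o(KN^{\epsilon})$ for every $\epsilon>0$.
They showed that the optimal constant is $1-\zeta$ times the classical one, and that it is approached by changing the confidence coefficient in round $n$ from $\log n$ to about $\log(n/K)$.

Must the arms belong to the same bandit for this saving to occur?
We keep $K$ fixed, let $M=N^{\zeta+o(1)}$ for some $0<\zeta<\infty$, and apply the same notion of uniform goodness to the $MK$ arms.
It turns out that (\ref{LR}) can be beaten, although not always by the factor $1-\zeta$.
The Lai--Robbins bound asks for information $\log N$ against every alternative $\lambda$ that keeps the mean of the optimal arm $a$ but makes another arm better.
We show that $\log N$ must be replaced by $\log w_a(\lambda)$, where
\begin{equation} \label{w}
w_a(\lambda) = \frac{N}{M} \Big[ 1+\sum_{i: \ \theta_{ik}=\lambda_k \ {\rm for \ all} \ k \neq a} \frac{1}{1+T(\theta_{ia}-\lambda_a)^2} \Big], \quad T=\min(M,N).
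\end{equation}
An alternative that resembles no bandit has weight $N/M$, as in Chan and Hu.
One that is shared by a positive fraction of the bandits has weight of order $N$, as in Lai and Robbins.
Near matches are counted by a Cauchy kernel of bandwidth $T^{-1/2}$.
Our algorithms learn the weights from the data, and they remain uniformly good whether or not the bandits have anything in common.

That unrelated decision problems are better solved jointly goes back to Robbins (1951) and Stein (1956).
Linear programs for regret constants under a known parameter set are due to Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997).
Combes et al. (2015) applied them to combinatorial bandits of fixed size.
Salomon, Audibert and El Alaoui (2013) noted that tolerating regret $N^{\alpha}$ multiplies the Lai--Robbins bound by $1-\alpha$.
Azar, Lazaric and Brunskill (2013) and Maillard and Mannor (2014) obtained regret bounds for collections of bandits that are assumed to fall into a few classes.
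We know of no earlier determination of the optimal constant for a growing number of bandits when no structure is promised to the learner.

Section 2 describes the algorithm, which we call UCB-Compound.
Section 3 states the lower bound and the optimality result for two arms, and Section 4 treats more arms.
Sections 5--7 contain the proofs.

\section{UCB-Compound}

We begin with a heuristic.
Suppose that $q$ bandits have mean vector $\lambda$, and that each wrongly rules out $\lambda$ with probability $e^{-b}$.
The cost over $n$ rounds is about $qne^{-b}$, and a cost of order $M$ can be afforded.
This suggests the coefficient $b=\log(nq/M)$ at $\lambda$.
To estimate $M/q$ we run a survey, which looks for the largest random block of bandits in which nothing resembles $\lambda$.

Distances in $\mathbb{R}^K$ are in the maximum norm.
We write $x^+=\max(x,0)$ and $\log^+ x=(\log x)^+$.
Let
$$\ell=\lceil \log M \rceil, \quad e_t=\ell/\sqrt{t}, \quad D=\ell^4,$$
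so that $e_D=1/\ell$.
The only tuning parameter is an integer $A=A_M$ with
\begin{equation} \label{A}
\sqrt{\ell} \leq \log A = o(\ell).
\end{equation}
Thus $A$ is sub-polynomial in $M$ and eventually exceeds every power of $\ell$.
We take $M$ to be large, and group the rounds into cycles of $K$ consecutive rounds.

\smallskip
\underline{The survey}.

\begin{enumerate}
\item Put the bandits in random order.
The first $A$ are {\it anchors}.
From those that follow, form disjoint {\it blocks}, one of each size $1,2,4,\ldots$ not exceeding $M/A^2$.
The remaining bandits are {\it ordinary} and take no part in the survey.

\item In each of the first $D$ cycles, every anchor and block member samples each of its arms once.
Let $\bar Y_{mk}(t)$ be the mean of the first $t$ survey rewards from arm $k$ of bandit $m$, and let $\bar Y_m(t)$ be the vector of these means.

\item Anchor $i$ is {\it retained} if some coordinate $a_i$ of $\bar Y_i(D)$ exceeds all the others by more than $2/\ell$.
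It then samples arm $a_i$ for ever, and we write $u_i(t)=\bar Y_{ia_i}(t)$.
The other anchors leave the survey.

\item Partition $[-\ell,\ell)^K$ into cubes of side $1/\ell$.
A {\it region} is a pair $g=(Q,i)$, where $Q$ is a cube and $i$ is 0 or a retained anchor.
For $t \geq D$ let
$$\Gamma_{Q0}(t)=Q, \quad \Gamma_{Qi}(t)=\{ \lambda \in Q: |\lambda_{a_i}-u_i(t)| \leq 2e_t \} \mbox{ for } i \neq 0.$$

\item One {\it search} is run for each region $g=(Q,i)$ and each block.
At the end of cycle $t \geq D$, a member $m$ of the block is {\it cleared}, for the rest of this search, if
$${\rm dist}(\bar Y_m(D),Q)>1/\ell, \quad \mbox{or} \quad i \neq 0 \mbox{ and } |\bar Y_{ma_i}(t)-u_i(t)|>5e_t.$$
The block {\it passes} for $g$ once all its members are cleared.
If $i=0$, the search ends with cycle $D$.
If $i \neq 0$, each uncleared member is {\it examined} in cycle $t+1$, meaning that it samples each arm once.
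However, the search is abandoned if this would bring its total number of examinations above $M/A^2$.
One examination serves all searches that request it.
A block member leaves the survey when no search requests it.
\end{enumerate}

Let $J_g(t)$ be the size of the largest block that has passed for $g$ by the end of cycle $t$, with $J_g(t)=1$ if there is none.
In round $n$, when $t=\lfloor (n-1)/K \rfloor$ cycles are complete, let $J_n(\lambda)$ be the largest $J_g(t)$ over regions with $\lambda \in \Gamma_g(t)$.
If $t<D$ or there is no such region, let $J_n(\lambda)=1$.
The confidence coefficient at $\lambda$ is
\begin{equation} \label{b}
b_n(\lambda) = \log^+ \frac{n}{J_n(\lambda)}+3 \log A.
\end{equation}

\smallskip
\underline{UCB-Compound}.
Run the survey.
In round $n$, each bandit that is not in the survey takes the following {\it UCB step}.
Let $n_k$ be the number of its rewards from arm $k$, not counting survey rewards, and let $\bar X_{kn_k}$ be their mean.
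Compute
\begin{equation} \label{U}
C_n = \Big\{ \lambda: \sum_{k=1}^K \tfrac{n_k}{2} (\bar X_{kn_k}-\lambda_k)^2 \leq b_n(\lambda) \Big\}, \quad U_k^n = \sup_{\lambda \in C_n} \lambda_k,
\end{equation}
and sample the first arm that maximizes $U_k^n$.

\smallskip
Terms with $n_k=0$ are omitted from the sum in (\ref{U}).
The algorithm does not use $N$.
Optimism over a joint confidence set is familiar from structured bandits, see Lattimore and Munos (2014).
The new ingredient is the coefficient (\ref{b}), which varies over the parameter space.

\section{Regret lower bound and optimality of UCB-Compound}

Throughout, $K$ is fixed and $M=N^{\zeta+o(1)}$ with $0<\zeta<\infty$ as $N \rightarrow \infty$.
For $0<\Delta \leq 1$ let $\Omega(\Delta)$ consist of the $\theta \in [-\Delta^{-1},\Delta^{-1}]^K$ whose largest coordinate exceeds all the others by at least $\Delta$.
Let $\Theta(\Delta)=\Omega(\Delta)^M$.
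Following Chan and Hu, we call an algorithm {\it uniformly good} if, whenever $\Delta_N=N^{-o(1)}$,
\begin{equation} \label{good}
\sup_{\btheta \in \Theta(\Delta_N)} R_N(\btheta) = o(MN^{\epsilon}) \mbox{ for all } \epsilon>0.
\end{equation}
An algorithm is {\it symmetric} if relabeling the bandits in $\btheta$ has no effect on the law of its history other than the same relabeling.

For $\theta$ with optimal arm $a$, let $\Lambda(\theta)=\{ \lambda: \lambda_a=\theta_a<\max_k \lambda_k \}$.
With $w_a$ as in (\ref{w}), define
\begin{equation} \label{c}
c_N(\theta) = \min_{s \geq 0} \Big\{ \sum_{k \neq a} d_k s_k: \sum_{k \neq a} \tfrac{s_k}{2} (\lambda_k-\theta_k)^2 \geq \log w_a(\lambda) \mbox{ for all } \lambda \in \Lambda(\theta) \Big\},
\end{equation}
and let $\rho_N(\btheta)=\sum_{m=1}^M c_N(\theta_m)$.
Note that $c_N(\theta_m)$ depends on the whole configuration through the weights.
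Since $N/M \leq w_a \leq N$ on $\Lambda(\theta_m)$,
\begin{equation} \label{between}
r(\theta_m) \log^+(N/M) \leq c_N(\theta_m) \leq r(\theta_m) \log N.
\end{equation}

\begin{thm} \label{lower}
Fix $\Delta$.
Every symmetric uniformly good algorithm satisfies
$$R_N(\btheta) \geq \rho_N(\btheta)-o(M \log N), \mbox{ uniformly over } \btheta \in \Theta(\Delta).$$
\end{thm}

The algorithm in Theorem \ref{lower} may know $N$.
Any uniformly good algorithm becomes symmetric, and stays uniformly good, when the bandits are first shuffled at random.
Hence without symmetry the bound holds for the regret averaged over relabelings of $\btheta$.
Such averaging was used in best arm identification by Simchowitz, Jamieson and Recht (2017).

\begin{thm} \label{safe}
UCB-Compound is symmetric and uniformly good.
For fixed $\Delta$ it satisfies
$$R_N(\btheta) \leq \sum_{m=1}^M r(\theta_m) \log N+o(M \log N), \mbox{ uniformly over } \btheta \in \Theta(\Delta).$$
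\end{thm}

\begin{thm} \label{two}
Let $K=2$ and fix $\Delta$.
UCB-Compound satisfies
\begin{equation} \label{opt}
R_N(\btheta) = \rho_N(\btheta)+o(M \log N),
\end{equation}
uniformly over those $\btheta \in \Theta(\Delta)$ whose optimal means $\max_k \theta_{mk}$ take at most $\sqrt{A}$ distinct values.
\end{thm}

Any sub-polynomial number of optimal means is covered by a suitable $A$ in (\ref{A}).
The inferior means may all be distinct, and they may be arbitrarily close to the optimal means of other bandits.

\smallskip
{\sc Example} 1.
Let half of the bandits have $\theta=(0,-1)$, and let the others have mean vectors $(z_i,1)$ with $|z_i| \leq \frac{1}{2}$.
The Lai--Robbins constant of $\theta$ is 2.
The only $\lambda \in \Lambda(\theta)$ with weight above $N/M$ is $(0,1)$.
If its weight is $N^{\beta+o(1)}$, then
$$c_N(\theta)/\log N \rightarrow \max \{ 2(1-\zeta)^+, \tfrac{\beta}{2} \}.$$
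Let $\tau=\min(\zeta,1)$.
By (\ref{w}),
$$\beta = \left\{ \begin{array}{ll}
1 & \mbox{if all } z_i=0, \cr
1-(\tau-2\kappa)^+ & \mbox{if all } z_i=N^{-\kappa}, \ \kappa>0, \cr
1-\tau/2 & \mbox{if the } z_i \mbox{ are evenly spaced over } [-\frac{1}{2},\frac{1}{2}], \cr
1-\tau & \mbox{if all } z_i=\frac{1}{2}.
\end{array} \right.$$
For $\zeta \geq 1$ the four optimal constants are $\frac{1}{2}$, $\min(\kappa,\frac{1}{2})$, $\frac{1}{4}$ and 0.

\smallskip
The kernel in (\ref{w}) has two sources.
A bandit that has settled on the wrong arm notices a discrepancy $\delta$ in the mean of that arm only after about $\delta^{-2}$ rounds.
This determines the weight when $M \geq N$.
When $M<N$ the tighter limit is that only about $M$ rewards can be taken from inferior arms.
Only about $M\delta^2$ inferior means can then be measured to accuracy $\delta$, so a fraction $(M\delta^2)^{-1}$ of exact matches can go unnoticed.

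\section{Adjustments for more than two arms}

When $K>2$, information against an alternative can be obtained from several arms, and optimism need not choose the cheapest, see Lattimore and Szepesv\'ari (2017).
Like them, and like Combes, Magureanu and Proutiere (2017), we solve an estimated version of the linear program.
Here we assume that $N$ is known.

Let $\eta=\ell^{-1/8}$.
Let $\bar b(\lambda)=\log^+[N/J_{Q0}(D)]+3 \log A$ if $\lambda$ lies in the cube $Q$, and $\bar b(\lambda)=\log N+3 \log A$ if it lies in no cube.

\smallskip
\underline{Planning step}.
After cycle $D$, each ordinary bandit pauses its UCB steps and samples until $n_k \geq \sqrt{\ell}$ for all $k$.
Let $\tilde \theta$ be its vector of sample means, with largest coordinate $a$.
It minimizes $\sum_{k \neq a} (\tilde \theta_a-\tilde \theta_k) s_k$ over $\sqrt{\ell} \leq s_k \leq \ell^2$, subject to
\begin{equation} \label{plan}
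\sum_{k \neq a} \tfrac{s_k}{2} [(|\lambda_k-\tilde \theta_k|-2\eta)^+]^2 \geq \bar b(\lambda)+1
\end{equation}
for all $\lambda$ with $|\lambda_a-\tilde \theta_a| \leq 2\eta$ and $\max_{k \neq a} \lambda_k \geq \tilde \theta_a-2\eta$.
If there is a solution, the bandit samples until $n_a \geq \ell^2$ and $n_k \geq s_k$ for $k \neq a$.
In either case it then resumes its UCB steps.

\smallskip
Call $\btheta \in \Theta(\Delta)$ {\it separated} if the following holds for every bandit $m$, with $a$ its optimal arm.
Each bandit $i$ in which $a$ is inferior has either $\theta_{ia}=\theta_{ma}$ or $|\theta_{ia}-\theta_{ma}| \geq \Delta$, and those of the first kind have at most $A$ distinct mean vectors.

\begin{thm} \label{many}
Fix $K$ and $\Delta$.
With the planning step, UCB-Compound still has the properties in Theorem {\rm \ref{safe}}, and it satisfies {\rm (\ref{opt})} uniformly over separated $\btheta \in \Theta(\Delta)$.
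\end{thm}

{\sc Example} 2.
Suppose that, for each $k$, the means of arm $k$ in the bandits where it is optimal are at distance at least $\Delta$ from its means in the bandits where it is inferior.
The $M$ mean vectors may all be different.
Every term of the sum in (\ref{w}) is then at most $(T\Delta^2)^{-1}$, so $w_a=O(N/T)$ on $\Lambda(\theta_m)$.
The optimal regret is
$$[(1-\zeta)^+ +o(1)] \sum_{m=1}^M r(\theta_m) \log N,$$
which is the full saving of Chan and Hu.

\smallskip
{\sc Example} 3.
Let the mean vectors come from a fixed finite set $\Xi$ of vectors with unique optimal arms, each taken by a positive limiting fraction of the bandits.
The configuration is separated for small $\Delta$.
The limit of $c_N(\theta)/\log N$ is the minimum of $\sum_{k \neq a} d_k s_k$ subject to
$$s_k \geq 2(1-\zeta)^+/d_k^2 \mbox{ for } k \neq a, \quad \sum_{k \neq a} \tfrac{s_k}{2} (\lambda_k-\theta_k)^2 \geq 1 \mbox{ for } \lambda \in \Lambda(\theta) \cap \Xi.$$
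As $\zeta \downarrow 0$ this tends to $r(\theta)$.
For $\zeta \geq 1$ it is the constant of Agrawal, Teneketzis and Anantharam (1989) for a learner who is told $\Xi$.

If $\Xi=\{ (0,-1),(0,x) \}$ with $x>0$, the constant of $(0,-1)$ is $2 \max \{ 1-\zeta,(1+x)^{-2} \}$.
For small $x$ almost none of the saving survives at this vector, however large $\zeta$ is.

\smallskip
We do not determine the optimal regret at every configuration, and (\ref{opt}) cannot hold without some restriction.
For instance, a sufficiently small perturbation of Example 3 makes all the means distinct, and so lowers $w_a$ to at most $2N/M$, while changing the regret of any algorithm by $o(1)$.
Our results are also purely asymptotic.
The constants in the survey were chosen to shorten the proofs, and we make no claim about performance at moderate $M$.

\section{Proof of Theorem \ref{lower}}

In the proofs $C$ denotes constants that depend only on $K$, $\Delta$ and $\zeta$.
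All $o(\cdot)$ terms are uniform over the configurations and bandits under discussion.
We use the standard identity that the Kullback--Leibler (KL) information between the laws of the history under $\btheta$ and $\btheta'$ is $\frac{1}{2} \sum_{m,k} (\theta_{mk}-\theta_{mk}')^2 E_{\btheta} N_{mk}$.

Fix a symmetric uniformly good algorithm and $0<\epsilon<1$.
Let $N_{ik}(t)$ count the rewards from arm $k$ of bandit $i$ in the first $t$ rounds.
Fix a bandit $m$, write $\theta=\theta_m$, and let $a$ be its optimal arm.

\begin{lem} \label{swap}
Let $\btheta \in \Theta(\Delta)$, $\lambda \in \Lambda(\theta) \cap \Omega(\Delta)$ and $1 \leq t \leq N$.
Let $S$ be a set of $j \geq 0$ bandits $i$ in which arm $a$ is inferior, $\theta_{ik}=\lambda_k$ for $k \neq a$, and $t(\theta_{ia}-\theta_a)^2 \leq 1$.
Let $L=\log[t(j+1)/M]-\epsilon \log N$ and
$$G_i = \Big\{ N_{ia}(t) \geq \tfrac{t}{2}, \ \sum_{k \neq a} \tfrac{1}{2} N_{ik}(t) (\lambda_k-\theta_k)^2<L \Big\}.$$
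Then $P_{\btheta}(G_m) \rightarrow 0$, uniformly over all these choices.
\end{lem}

{\sc Proof of Theorem} \ref{lower}.
It suffices to show that the regret in bandit $m$ is at least $c_N(\theta)-C\epsilon \log N$ for large $N$.
By (\ref{between}) we may assume that this regret is at most $(\log N)^2$.
Markov's inequality then gives $P_{\btheta}(N_{ma}(t)<t/2) \rightarrow 0$ uniformly over $N^{\epsilon} \leq t \leq N$.

Let $s_k=E_{\btheta} N_{mk}$ and $I(\lambda)=\sum_{k \neq a} \frac{s_k}{2} (\lambda_k-\theta_k)^2$.
In Lemma \ref{swap} we have $j+1 \leq M$, so $L \leq \log N$, and $L>0$ forces $t \geq N^{\epsilon}$.
Consequently
\begin{equation} \label{IL}
P_{\btheta}(G_m) \rightarrow 0 \quad \mbox{implies} \quad I(\lambda) \geq L-o(\log N).
\end{equation}
We apply the lemma with $\min(\epsilon,\Delta/2)$ in the role of $\Delta$.

First take $S$ empty and $t=N$, and obtain $\lambda$ from $\theta$ by raising $\theta_k$ to $\theta_a+\epsilon$.
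Since $\log^+(N/M)=\log(N/T)$, (\ref{IL}) gives $s_k d_k^2/2 \geq \log(N/T)-C\epsilon \log N$ for each $k \neq a$.
Every $\lambda \in \Lambda(\theta)$ has $\lambda_k-\theta_k>d_k$ for some $k \neq a$.
Hence
\begin{equation} \label{base}
I(\lambda) \geq \log(N/T)-C\epsilon \log N \mbox{ for all } \lambda \in \Lambda(\theta).
\end{equation}

We claim that more generally
\begin{equation} \label{claim}
I(\lambda) \geq \log w_a(\lambda)-C\epsilon \log N \mbox{ for all } \lambda \in \Lambda(\theta).
\end{equation}
The leading 1 in (\ref{w}) and the terms with $|\theta_{ia}-\theta_a|>\Delta/2$ together contribute at most $CN/T$ to $w_a(\lambda)$.
If there are no other terms, then (\ref{claim}) follows from (\ref{base}).

Any other term $i$ has $\max_{k \neq a} \theta_{ik}>\theta_a \geq \theta_{ia}-\Delta/2$.
Arm $a$ is therefore inferior in bandit $i$, and $\lambda \in \Omega(\Delta/2)$.
Classify these terms by the least $\delta \in \{ T^{-1/2}, 2T^{-1/2}, 4T^{-1/2},\ldots \}$ with $|\theta_{ia}-\theta_a| \leq \delta$.
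There are at most $C \log N$ classes, each has $\delta \leq 1$, and each term is at most $4/(T\delta^2)$.
So there is a class $S$, of size $j$ say, for which
$$w_a(\lambda) \leq C \frac{N}{T}+C(\log N) \frac{Nj}{MT\delta^2}.$$
In view of (\ref{base}), the claim reduces to
\begin{equation} \label{class}
I(\lambda) \geq \log \frac{Nj}{MT\delta^2}-C\epsilon \log N.
\end{equation}

If $T=N$, then (\ref{class}) follows from (\ref{IL}) and Lemma \ref{swap} with $t=\lfloor \delta^{-2} \rfloor$.

If $T=M$, let $j'=\lfloor jN^{-\epsilon}/(M\delta^2) \rfloor \leq j$.
Choose the $j'$ members of $S$ with the smallest $E_{\btheta} N_{ia}$, and obtain $\btheta'$ by changing their mean vectors to $\lambda$.
Only arm $a$ of these bandits is affected, so the KL information between $P_{\btheta}$ and $P_{\btheta'}$ is at most
$$\frac{\delta^2}{2} \cdot \frac{j'}{j} \cdot \frac{R_N(\btheta)}{\Delta} \leq \frac{R_N(\btheta)}{2\Delta MN^{\epsilon}} \rightarrow 0.$$
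Lemma \ref{swap}, applied to $\btheta'$ with these $j'$ bandits and $t=N$, gives $P_{\btheta'}(G_m) \rightarrow 0$.
By Pinsker's inequality $P_{\btheta}(G_m) \rightarrow 0$ too.
Here $L \geq \log[Nj/(M^2\delta^2)]-2\epsilon \log N$, so (\ref{IL}) again gives (\ref{class}).

This proves (\ref{claim}).
Each $\lambda \in \Lambda(\theta)$ has $\lambda_k-\theta_k>\Delta$ for some $k \neq a$, so adding $C\epsilon \log N$ to every $s_k$ makes $s$ feasible in (\ref{c}).
Thus $\sum_{k \neq a} d_k s_k \geq c_N(\theta)-C\epsilon \log N$.
$\square$

\smallskip
{\sc Proof of Lemma} \ref{swap}.
If $L \leq 0$ then $G_m$ is empty, so assume $t(j+1)>MN^{\epsilon}$.
Let $S'$ consist of $m$ and those $i \in S$ with $E_{\btheta} N_{ia} \leq 2R_N(\btheta)/(j\Delta)$.
By Markov's inequality $|S'| \geq (j+1)/2$.

Obtain $\blambda$ from $\btheta$ by giving bandit $m$ the mean vector $\lambda$.
For $i \in S'$, obtain $\btheta^i$ from $\blambda$ by giving bandit $i$ the mean vector $\theta$.
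Then $\btheta^m=\btheta$.
For $i \neq m$, exchanging the labels $i$ and $m$ in $\btheta^i$ gives a configuration that differs from $\btheta$ only in that $\theta_{ia}$ has become $\theta_a$.
The KL information between $\btheta$ and this configuration is
$$\tfrac{1}{2} (\theta_{ia}-\theta_a)^2 E_{\btheta} N_{ia} \leq \frac{R_N(\btheta)}{tj\Delta} \leq \frac{2R_N(\btheta)}{\Delta MN^{\epsilon}} \rightarrow 0.$$
By symmetry and Pinsker's inequality,
\begin{equation} \label{sym}
P_{\btheta}(G_m) \leq P_{\btheta^i}(G_i)+o(1) \mbox{ for all } i \in S'.
\end{equation}

The configurations $\btheta^i$ and $\blambda$ differ only in bandit $i$.
Let $\theta'$ be its mean vector under $\blambda$, and let $I'=\sum_{k=1}^K \frac{1}{2} N_{ik}(t)(\theta_k'-\theta_k)^2$.
On $G_i$ we have $I' \leq L+\frac{1}{2}$.
The log-likelihood ratio of $\btheta^i$ to $\blambda$ after $t$ rounds is $I'+Z$, where $Z$ is the sum of $(\theta_k-\theta_k')(X-\theta_k)$ over the arms $k$ of bandit $i$ and their rewards $X$.
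Under $\btheta^i$, $\exp(xZ-x^2I')$ has mean 1 for every $x$.
Taking $x=\epsilon/8$ gives
$$P_{\btheta^i}(G_i, \ Z>\tfrac{\epsilon}{2} \log N) \leq \exp[-\tfrac{\epsilon^2}{16} \log N+\tfrac{\epsilon^2}{64} (\log N+\tfrac{1}{2})] \rightarrow 0.$$
Changing measure on the rest of $G_i$, we get
\begin{equation} \label{cm}
P_{\btheta^i}(G_i) \leq o(1)+e^{L+1/2} N^{\epsilon/2} P_{\blambda}(G_i).
\end{equation}

Under $\blambda$ arm $a$ is inferior in every bandit of $S'$, so $\sum_{i \in S'} P_{\blambda}(G_i) \leq 2R_N(\blambda)/(\Delta t)$.
Averaging (\ref{sym}) and (\ref{cm}) over $S'$ yields
$$P_{\btheta}(G_m) \leq o(1)+\frac{4e^{1/2} R_N(\blambda)}{\Delta MN^{\epsilon/2}},$$
which tends to 0 by (\ref{good}).
$\square$

\section{Proofs of Theorems \ref{safe} and \ref{two}}

We may suppose that survey rewards and other rewards are read from two independent arrays.
The survey depends only on the first array and the random order, so the functions $b_n$ are independent of the second array.
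For convenience we regard the survey as defined up to cycle $N$.
Note that $\ell \sim \zeta \log N$.
The event
$$\cE = \{ |\bar Y_{mk}(t)-\theta_{mk}| \leq e_t \mbox{ for all } m, \ k \mbox{ and } t \leq N \}$$
fails with probability at most $2MKNe^{-\ell^2/2}$, which is smaller than every negative power of $N$.
The number of searches is at most
\begin{equation} \label{searches}
2\ell (2\ell^2)^K (A+1) = o(A^2/\ell^2).
\end{equation}

\subsection{Proof of Theorem \ref{safe}}

Call a UCB step of bandit $m$ {\it regular} if $\theta_m \in C_n$.

\begin{lem} \label{cost}
Uniformly over all configurations, the expected number of survey rewards from inferior arms is $o(M)$, and so is the expected number of irregular UCB steps.
This holds with or without the planning step.
\end{lem}

{\sc Proof of Theorem} \ref{safe}.
Symmetry is clear from the random ordering.
Consider a bandit with mean vector $\theta$ and optimal arm $a$, and let $b_n^*=\log n+3 \log A$, an upper bound for $b_n$.
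If a regular step samples $k \neq a$, then
\begin{equation} \label{Uk}
U_k^n \geq U_a^n \geq \theta_a.
\end{equation}
When $n_k \geq 1$, both $\theta_k$ and $U_k^n$ are within $\sqrt{2b_n^*/n_k}$ of $\bar X_{kn_k}$.
Hence at such a step
\begin{equation} \label{crude}
n_k \leq 8b_n^*/d_k^2.
\end{equation}
So at most $1+8b_N^*/d_k^2$ regular steps sample arm $k$.
Together with Lemma \ref{cost}, this proves (\ref{good}).

Now fix $\Delta$, recall that $\eta=\ell^{-1/8}$, and let
$$F = \{ |\bar X_{ks}-\theta_k| \leq \eta \mbox{ for all } k \mbox{ and } s \geq \sqrt{\ell} \}.$$
Then $P(F^c) \leq 2K \sum_{s \geq \sqrt{\ell}} e^{-s\eta^2/2}=o(\ell^{-2})$.
On $F$, (\ref{Uk}) implies $n_k<\sqrt{\ell}$ or $n_k \leq 2b_N^*/(d_k-\eta)^2$.
Off $F$ we use (\ref{crude}).
Since $b_N^* \sim \log N$, the regular steps of this bandit have expected regret at most $r(\theta) \log N+o(\ell)$.
Sum over the bandits and apply Lemma \ref{cost}.
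$\square$

\smallskip
{\sc Proof of Lemma} \ref{cost}.
The first $D$ cycles use at most $KD(A+2M/A^2)=o(M)$ survey rewards.
By (\ref{searches}) the examinations use $o(M)$ more.
On $\cE$ each retained anchor goes on to sample its optimal arm, and $\cE^c$ contributes at most $MNP(\cE^c)=o(1)$.
This proves the first statement.

We next show that for large $N$ and all $n \leq N$,
\begin{equation} \label{valid}
\sum_{m=1}^M EJ_n(\theta_m) \leq MA^2.
\end{equation}
We may assume that $t \geq D$ cycles are complete.
Let $g=(Q,i)$, and suppose that $\cE$ occurs and $\theta_m \in \Gamma_g(t)$.
Then $\bar Y_m(D)$ is within $1/\ell$ of $Q$.
If $i \neq 0$, then also $|\theta_{ma_i}-\theta_{ia_i}| \leq 3e_t$, whence $|\bar Y_{ma_i}(t')-u_i(t')| \leq 5e_{t'}$ for all $t' \leq t$.
Thus no block containing $m$ has passed for $g$ by cycle $t$.

Condition on the anchors and their survey rewards.
This fixes the number $q$ of other bandits with $\theta_m \in \Gamma_g(t)$.
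A block of size $j$ avoids all of them with probability at most $e^{-jq/M}$.
The conditional expectation of $qJ_g(t) {\bf 1}_{\cE}$ is therefore at most $q+\sum_j qje^{-jq/M}$, the sum being over block sizes.
Each of these terms is at most $M$, so by (\ref{searches}) their total over all regions is $o(MA^2)$.
The anchors add at most $AM$ to the left side of (\ref{valid}), the bandits lying in no $\Gamma_g(t)$ add at most $M$, and $\cE^c$ adds $o(1)$.
This proves (\ref{valid}).

The last step is a peeling argument of the kind used by Garivier and Capp\'e (2011).
For one bandit let $\xi_k=\max_{1 \leq s \leq N} \frac{s}{2} (\bar X_{ks}-\theta_k)^2$, and let $\gamma=1+1/\ell$.
Apply the maximal inequality for normal random walks on each of the $O(\ell^2)$ ranges $\gamma^h \leq s<\gamma^{h+1}$.
This gives $P(\xi_k>x) \leq C\ell^2 e^{-x/\gamma}$, and hence $Ee^{\xi_k/\gamma^2} \leq C\ell^3$.
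The $\xi_k$ are independent and $b_N^*=O(\ell)$, so
$$P(\xi_1+\cdots+\xi_K>b) \leq C\ell^{3K} e^{-b/\gamma^2} \leq C\ell^{3K} e^{-b} \mbox{ for } 0 \leq b \leq b_N^*.$$
An irregular step of bandit $m$ in round $n$ requires $\sum_k \xi_k>b_n(\theta_m)$.
The two sides are independent, and $e^{-b_n(\theta_m)} \leq J_n(\theta_m)/(nA^3)$.
By (\ref{valid}), the expected number of irregular steps is at most $C\ell^{3K} \sum_{n \leq N} M/(nA)=o(M)$.
$\square$

\subsection{Proof of Theorem \ref{two}}

Let $Q^+$ be the set of points within $2/\ell$ of the cube $Q$.
For a region $g=(Q,i)$ let
$$W_g = \frac{N}{M} \Big[ 1+\sum_{m: \ \theta_m \in Q^+} \frac{1}{1+T\delta_m^2} \Big],$$
where $\delta_m=|\theta_{ma_i}-\theta_{ia_i}|$ if $i \neq 0$, and $\delta_m=0$ if $i=0$.
The next lemma says that the survey finds these weights in time.
The one after it compares them with (\ref{w}).

\begin{lem} \label{pass}
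Let $H$ be the event that $\cE$ occurs and that $t/J_g(t) \leq 2A^4 \max(W_g,1)$ for all regions $g$ and all $D \leq t \leq N$.
Then $P(H) \rightarrow 1$.
\end{lem}

\begin{lem} \label{compare}
Let $\theta$ be one of the mean vectors, with optimal arm $a$, and let $s^*$ attain the minimum in {\rm (\ref{c})}.
Suppose that either

{\rm (i)} $\btheta$ is as in Theorem {\rm \ref{two}}, and $g=(Q,i)$ with $a_i=a$ and $\theta_{ia}=\theta_a$, or

{\rm (ii)} $\btheta$ is separated and $g=(Q,0)$.

\noindent
If $\lambda \in Q$, $|\lambda_a-\theta_a| \leq 3\eta$ and $\max_{k \neq a} \lambda_k \geq \theta_a-3\eta$, then
$$\sum_{k \neq a} \tfrac{s_k^*}{2} (\lambda_k-\theta_k)^2 \geq \log^+ W_g-o(\ell).$$
\end{lem}

Below we use that $s_k^*=O(\ell)$, by (\ref{between}), and that
\begin{equation} \label{elem}
(1-\eta)(x+y)^2 \leq x^2+y^2/\eta.
\end{equation}

{\sc Proof of Theorem} \ref{two}.
By Theorems \ref{lower} and \ref{safe}, only the upper bound in (\ref{opt}) needs proof.
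Call a bandit {\it matched} if some anchor has the same optimal arm and the same optimal mean.
These two quantities divide the bandits into at most $2\sqrt{A}$ classes.
A class of size $q$ contributes at most $qe^{-Aq/M} \leq M/A$ unmatched bandits in expectation.
So the expected number of bandits that are unmatched or not ordinary is $o(M)$.

By (\ref{crude}), the regular steps of any bandit incur regret $O(\ell)$ on every sample path.
In view of Lemmas \ref{cost} and \ref{pass}, it is therefore enough to consider a matched ordinary bandit on the event $H \cap F$.
Let its optimal arm be $a$ and its inferior arm $k$.
Since $c_N(\theta)=d_k s_k^*$, we need to show that
\begin{equation} \label{goal}
n_k \leq s_k^*+o(\ell) \mbox{ at every regular step that samples arm } k.
\end{equation}

This is clear if $n_k<\sqrt{\ell}$.
It follows from (\ref{crude}) if $n \leq 4D$, because then $b_n^*=o(\ell)$.
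In the remaining case $t=\lfloor (n-1)/2 \rfloor \geq D$, and $n_a=n-1-n_k \geq t$ by (\ref{crude}).
By (\ref{Uk}) there is $\lambda \in C_n$ with $\lambda_k>\theta_a-\eta$.
As $\theta \in C_n$ too,
$$|\lambda_a-\theta_a| \leq 2\sqrt{2b_N^*/t} \leq e_t \leq 1/\ell, \quad |\lambda_k-\theta_k| \leq 2\sqrt{2b_N^*}=o(\ell).$$
In particular $\lambda$ lies in some cube $Q$.

On $\cE$ a matching anchor $i$ is retained, with $a_i=a$ and $|u_i(t)-\theta_a| \leq e_t$.
Hence $\lambda \in \Gamma_g(t)$ for $g=(Q,i)$.
Let $z=\lambda_k-\theta_k \geq \Delta/2$.
Using in turn $F$, $H$ and Lemma \ref{compare},
$$\tfrac{n_k}{2} (z-\eta)^2 \leq b_n(\lambda) \leq \log^+ W_g+O(\log A) \leq \tfrac{s_k^*}{2} z^2+o(\ell).$$
Dividing by $(z-\eta)^2/2$ gives (\ref{goal}).
$\square$

\smallskip
{\sc Proof of Lemma} \ref{pass}.
Condition on the anchors and their survey rewards.
Fix $g$ and let $V=A^4 \max(W_g,1)$.
Let $j$ be a power of two with $jV \leq N$.
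Since $V \geq A^4 N/M$, there is a block $B$ of size $j$.

Let $x_m=0$ if $\theta_m \notin Q^+$, and $x_m=49\ell^2/\delta_m^2 \in (0,\infty]$ otherwise.
On $\cE$, a bandit with $\theta_m \notin Q^+$ is cleared at cycle $D$, and any other meets the clearing condition at each cycle $t \in [D,N]$ with $\delta_m>7e_t$.
So if $D+x_m \leq N$, it needs at most $x_m$ examinations.
Let $y=\min(M/A^2,jV/2)$.
If $\cE$ occurs and $\sum_{m \in B} x_m \leq y$, then the search is not abandoned, and $B$ passes by cycle $D+y \leq jV$.

We have $j \leq N/V$ and $j/y \leq 2A^2N/(TV)$.
Hence for $\theta_m \in Q^+$,
$$j \min \Big( \frac{x_m}{y},1 \Big) \leq \frac{N}{V} \min \Big( \frac{98A^2\ell^2}{T\delta_m^2},1 \Big) \leq \frac{196A^2\ell^2N}{V(1+T\delta_m^2)}.$$
Each bandit belongs to $B$ with probability at most $2j/M$.
By Markov's inequality,
$$P \Big( \sum_{m \in B} x_m>y \Big) \leq \frac{2j}{M} \sum_{m=1}^M \min \Big( \frac{x_m}{y},1 \Big) \leq \frac{392A^2\ell^2W_g}{V} \leq \frac{392\ell^2}{A^2}.$$

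By (\ref{searches}), with probability tending to 1, $\cE$ occurs and for every region each block with $jV \leq N$ passes by cycle $jV$.
For $V \leq t \leq N$, taking the largest $j$ with $jV \leq t$ then gives $t/J_g(t) \leq 2V$.
For $t<V$ this bound holds because $J_g(t) \geq 1$.
$\square$

\smallskip
{\sc Proof of Lemma} \ref{compare}.
We first find $\lambda' \in \Lambda(\theta)$, within $4\eta$ of $\lambda$, such that $W_g \leq Aw_a(\lambda')$.
If $Q^+$ contains no $\theta_m$, then $W_g=N/M$, and we take $\lambda_a'=\theta_a$ and $\lambda_k'=\lambda_k+4\eta$ for $k \neq a$.

Otherwise, each $\theta_m \in Q^+$ is within $3/\ell \leq \eta$ of $\lambda$.
Hence $|\theta_{ma}-\theta_a| \leq 4\eta$ and $\max_{k \neq a} \theta_{mk} \geq \theta_{ma}-8\eta$.
For large $N$, arm $a$ is therefore inferior in bandit $m$, whose optimal mean is at least $\theta_{ma}+\Delta>\theta_a$.
Replacing $\theta_{ma}$ by $\theta_a$ maps $\theta_m$ to a point of $\Lambda(\theta)$ within $4\eta$ of $\lambda$.

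There are at most $A$ such points.
In case (i) this is because each is determined by the optimal mean of $\theta_m$.
In case (ii) it follows from separation, which also gives $\theta_{ma}=\theta_a$.
In both cases $\delta_m=|\theta_{ma}-\theta_a|$.
So we can take for $\lambda'$ the point whose preimages contribute most to $W_g$.

By (\ref{elem}) and the feasibility of $s^*$,
$$\sum_{k \neq a} \tfrac{s_k^*}{2} (\lambda_k-\theta_k)^2 \geq (1-\eta) \log^+ w_a(\lambda')-O(\eta\ell).$$
The lemma follows since $\log^+ w_a(\lambda')=O(\ell)$ and $\log A=o(\ell)$.
$\square$

\section{Proof of Theorem \ref{many}}

The planning step preserves symmetry and takes at most $K\ell^2$ rewards per bandit.
Lemma \ref{cost} and (\ref{crude}) remain valid, so the algorithm is uniformly good.
Recall that $P(F^c)=o(\ell^{-2})$, and that only $o(M)$ bandits are not ordinary.
It therefore suffices to bound, on $F$, the regret from the planning step and the regular steps of an ordinary bandit.
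On $F$ the vector $\tilde \theta$ is within $\eta$ of $\theta$, so its largest coordinate is the optimal arm $a$.

We first exhibit feasible plans.
Fix $0<\epsilon<1$.
Let $\lambda$ be one of the points at which (\ref{plan}) is imposed, and let $z_k=|\lambda_k-\theta_k|$.
Then $|\lambda_a-\theta_a| \leq 3\eta$ and $\lambda_k \geq \theta_a-3\eta$ for some $k \neq a$, so $\max_{k \neq a} z_k \geq \Delta/2$.
Take $s_k=s_k^0+\epsilon\ell$ with $0 \leq s_k^0=O(\ell)$.
By (\ref{elem}), the left side of (\ref{plan}) is at least
$$\sum_{k \neq a} \tfrac{s_k}{2} [(z_k-3\eta)^+]^2 \geq (1-\eta) \sum_{k \neq a} \tfrac{s_k^0}{2} z_k^2+\tfrac{\epsilon\ell}{4} \max_{k \neq a} z_k^2-O(\eta\ell).$$
If $\lambda$ lies in no cube, then $\max_{k \neq a} z_k \geq \ell/2$ and (\ref{plan}) holds.
Hence $s$ is feasible for large $N$, provided that
\begin{equation} \label{feas}
\sum_{k \neq a} \tfrac{s_k^0}{2} z_k^2 \geq \bar b(\lambda)-o(\ell) \mbox{ for all such } \lambda \mbox{ lying in a cube.}
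\end{equation}

Since $\bar b \leq b_N^*$, (\ref{feas}) always holds for $s_k^0=2(\log N)/d_k^2$.
If $\btheta$ is separated and $H$ occurs, it also holds for $s^0=s^*$.
Indeed $J_{Q0}(D)=J_{Q0}(N)$, so on $H$ we have $\bar b(\lambda) \leq \log^+ W_{Q0}+o(\ell)$ for $\lambda \in Q$, and Lemma \ref{compare} applies.

The estimated gaps $\tilde \theta_a-\tilde \theta_k$ equal $[1+O(\eta)]d_k$.
The plan that is chosen therefore has regret at most $r(\theta) \log N+C\epsilon\ell$ on $F$.
In the separated case its regret is at most $c_N(\theta)+C\epsilon\ell$ on $F \cap H$, and $F \cap H^c$ contributes $O(\ell)P(H^c)=o(\ell)$ in expectation.

It remains to treat the regular steps.
Those before the planning step have $b_n^*=o(\ell)$, so by (\ref{crude}) their regret is $o(\ell)$.
Suppose that on $F$ a later regular step samples $k \neq a$.
By (\ref{Uk}) there is $\lambda \in C_n$ with $\lambda_k>\theta_a-\eta \geq \tilde \theta_a-2\eta$.
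Since $n_a \geq \ell^2$ and $\theta \in C_n$, we have $|\lambda_a-\theta_a| \leq 2\sqrt{2b_N^*}/\ell \leq \eta$.
Thus (\ref{plan}) was imposed at $\lambda$.
For $j \neq a$ we have $n_j \geq s_j$ and $|\bar X_{jn_j}-\tilde \theta_j| \leq 2\eta$, where $s$ is now the chosen plan.
Hence
$$\sum_{j \neq a} \tfrac{n_j}{2} (\bar X_{jn_j}-\lambda_j)^2 \geq \bar b(\lambda)+1>b_n(\lambda),$$
which contradicts $\lambda \in C_n$.
So on $F$ the later regular steps incur no regret.

Summing over the bandits and letting $\epsilon \downarrow 0$ gives both upper bounds.
The lower bound in (\ref{opt}) is Theorem \ref{lower}.
$\square$

\begin{thebibliography}{99}

\bibitem{ATA} Agrawal, R., Teneketzis, D. and Anantharam, V. (1989).
Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space.
{\it IEEE Trans. Automat. Control} {\bf 34}.

\bibitem{ALB} Azar, M.G., Lazaric, A. and Brunskill, E. (2013).
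Sequential transfer in multi-armed bandit with finite set of models.
{\it NIPS}.

\bibitem{CH} Chan, H.P. and Hu, S. (2019).
Optimal UCB adjustments for large arm sizes.
arXiv:1909.02229.

\bibitem{CMP} Combes, R., Magureanu, S. and Proutiere, A. (2017).
Minimal exploration in structured stochastic bandits.
{\it NIPS}.

\bibitem{CTPL} Combes, R., Talebi, M.S., Proutiere, A. and Lelarge, M. (2015).
Combinatorial bandits revisited.
arXiv:1502.03475.

\bibitem{GC} Garivier, A. and Capp\'e, O. (2011).
The KL-UCB algorithm for bounded stochastic bandits and beyond.
{\it COLT}.

\bibitem{GL} Graves, T.L. and Lai, T.L. (1997).
Asymptotically efficient adaptive choice of control laws in controlled Markov chains.
{\it SIAM J. Control Optim.} {\bf 35}.

\bibitem{KWAV} Kveton, B., Wen, Z., Ashkan, A. and Valko, M. (2014).
Learning to act greedily: polymatroid semi-bandits.
arXiv:1405.7752.

\bibitem{Lai} Lai, T.L. (1987).
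Adaptive treatment allocation and the multi-armed bandit problem.
{\it Ann. Statist.} {\bf 15}.

\bibitem{LaiR} Lai, T.L. and Robbins, H. (1985).
Asymptotically efficient adaptive allocation rules.
{\it Adv. Appl. Math.} {\bf 6}.

\bibitem{LM} Lattimore, T. and Munos, R. (2014).
Bounded regret for finite-armed structured bandits.
{\it NIPS}.

\bibitem{LS} Lattimore, T. and Szepesv\'ari, C. (2017).
The end of optimism? An asymptotic analysis of finite-armed linear bandits.
{\it AISTATS}. arXiv:1610.04491.

\bibitem{MM} Maillard, O.-A. and Mannor, S. (2014).
Latent bandits.
{\it ICML}.

\bibitem{Rob} Robbins, H. (1951).
Asymptotically subminimax solutions of compound statistical decision problems.
{\it Proc. Second Berkeley Symp. Math. Statist. Probab.}

\bibitem{SAE} Salomon, A., Audibert, J.-Y. and El Alaoui, I. (2013).
Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem.
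{\it J. Mach. Learn. Res.} {\bf 14}.

\bibitem{SJR} Simchowitz, M., Jamieson, K. and Recht, B. (2017).
The simulator: understanding adaptive sampling in the moderate-confidence regime.
arXiv:1702.05186.

\bibitem{Ste} Stein, C. (1956).
Inadmissibility of the usual estimator for the mean of a multivariate normal distribution.
{\it Proc. Third Berkeley Symp. Math. Statist. Probab.}

\end{thebibliography}

\end{document}
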